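# Lower Bounds for Hölder Smooth Interpolation and Performance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex functions with $p$-Hölder continuous subgradients, exact interpolation conditions and exact Performance Estimation Problems (PEPs) are known at $p=0$ and $p=1$. For $0<p<1$, the conditions of Zoll and Grimmer lose a constant factor. We prove that some loss is unavoidable when the dimension is unrestricted. First, for every $p\in(0,1)$, there are arbitrarily large sets of observations of which any 99% are interpolable, while the whole set needs a Hölder constant larger by a fixed factor. Hence conditions on any bounded number of points lose a factor $1+\Omega(1-p)$ as $p\to1$, the same order as the known two-point conditions. Second, for every fixed rational $p\in(0,1)$, deciding interpolability is coNP-hard. Third, for the same exponents and any fixed $\epsilon>0$, approximating the worst-case objective gap of a given $N$-step fixed-step method within a factor $1+N^{-\epsilon}$ is NP-hard. In contrast, the PEP of Zoll and Grimmer is always within a factor $4e$ of this gap.

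## 1 Introduction

Hölder smoothness connects the smooth and nonsmooth models of the convex problem
$$f_\star=\min_{x\in\mathbb R^d}f(x),$$
and it is the setting of universal gradient methods [11]. For differentiable $f$, write
$$[f]_p=\sup_{x\ne y}\frac{\|\nabla f(x)-\nabla f(y)\|}{\|x-y\|^p},$$
and let $\mathcal F_p$ denote the convex functions with $[f]_p\le1$.

Performance estimation [6, 14] computes the worst case of a method by optimizing over its observations $\mathcal H=\{(x_i,f_i,g_i)\}$. An exact answer requires knowing which observations are *interpolable*, meaning that some function in the class has $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$. Inequalities between pairs of observations decide this at $p=1$, by Taylor, Hendrickx and Glineur [14]. With subgradients in place of gradients, they also decide it at $p=0$, by Zoll and Grimmer [15, Theorem 3.5]. In both cases the exact PEP is a semidefinite program.

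For $0<p<1$, interpolation in $\mathcal F_p$ requires
$$f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\tfrac{p}{1+p}\|g_i-g_j\|^{(1+p)/p}\qquad\forall i,j.\tag{1.1}$$
Conditions of this type were shown to be sufficient up to a constant by Azagra and Mudarra [3], and up to a dimension-free constant by Azagra, Le Gruyer and Mudarra [2]. Using their theory of inexactly smooth functions, Zoll and Grimmer [15, Corollary 3.4] show that (1.1) gives a convex interpolant with
$$[f]_p\le K_p:=2^{1-p}\Big(\frac{1+p}{2p}\Big)^p.\tag{1.2}$$
Note that $K_p\le(4e)^{(1-p)/2}\le1+3(1-p)$. They also show that any approach through inexact smoothness loses a constant factor.

This leaves open whether a different description of $\mathcal F_p$ could be exact, as at the two endpoints. Rubbens and Hendrickx [13] likewise list Hölder smooth functions among the classes with no known interpolation conditions. We show that an exact description can be neither local nor, unless P = NP, efficiently checkable.

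**Our Contributions.**

- **Extension without loss.** Section 2 shows that certain local models near the vertices of a regular simplex extend to a global convex function with no increase in the Hölder constant (Proposition 2.2). All our examples come from this tool.
- **Interpolation is not local.** For every $p\in(0,1)$, Theorem 3.1 gives a constant gap for all necessary conditions that each involve at most a fixed fraction $\theta<1$ of the observations. As $p\to1$, the gap has the same order as $K_p-1$.
- **Interpolation is hard.** Theorem 3.2 shows that deciding interpolability is coNP-hard for every fixed rational $p\in(0,1)$.
- **Performance estimation is hard.** For the same exponents, Theorem 4.2 shows that computing the worst-case objective gap of a given fixed-step method is NP-hard, even within a factor $1+N^{-\epsilon}$. Proposition 4.1 shows that the PEP of [15] is within a factor $4e$.

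Related questions arise in Whitney extension theory. Without convexity, the least Lipschitz constant of an interpolating gradient has a two-point formula [9]. For $C^m$ norms in fixed dimension, Fefferman [7] computes the least norm within a factor $1+\epsilon$. The closest precedent for Theorem 3.1 that we know is the example of Fefferman and Klartag [8], which rules out a finiteness principle with constant $1+\epsilon$ when only function values are prescribed. Here gradients are prescribed too, and the local interpolants are convex. The use of expanders to separate local from global feasibility is standard; see [4, 5].

Our results have three limitations. The dimension grows with the number of observations. The hard methods are built for the reduction, so particular methods may still be easy to analyze. The lower bounds concern the Hölder class itself, and we do not decide their analogues for the larger inexactly smooth classes of [15].

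## 2 Preliminaries and Extension Without Loss

Fix $p_0\in(0,1)$, let $p\in[p_0,1)$, and put $\kappa=1-p$. Constants in this section depend only on $p_0$. In particular, they do not depend on the dimension or the number of points. We call a function *tame* if its gradient is bounded by $O(1)$ and is $O(1)$-Lipschitz. Hessian bounds for functions with Lipschitz gradient are meant almost everywhere. We write $t_\pm=\max\{\pm t,0\}$.

### 2.1 Frames and Local Models

A *frame* is a family of at least two orthogonal vectors $v_i\in\mathbb R^d$ with $\|v_i\|^2=1/2$. The vectors $n_{ij}=v_i-v_j$ have unit length. Our model for $f(v_i+\xi)$ is
$$q_i(\xi)=\langle v_i,\xi\rangle+\tfrac p2\|\xi\|^2,\qquad\text{so that}\qquad\nabla q_i(\xi)-\nabla q_j(\xi')=n_{ij}+p(\xi-\xi').$$

We record three estimates. For $z\neq0$, concavity of the square root gives
$$\|z+e\|\le\|z\|+\frac{\langle z,e\rangle}{\|z\|}+\frac{\|e\|^2}{2\|z\|}.\tag{2.1}$$
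If $\|n\|=1$, $\|w\|\le2\rho$ with $\rho$ small, and $z=n+w+O(\kappa\rho)$, then
$$z/\|z\|-\|n+w\|^{p-2}(n+w)=O(\kappa\rho),\tag{2.2}$$
since both terms are within $O(\kappa\rho)$ of $(n+w)/\|n+w\|$. Taking $z=n+pw$ and integrating from $w=0$ gives
$$\|n+pw\|=\|n+w\|^p+O(\kappa\|w\|^2).\tag{2.3}$$
Thus, to first order, the models $q_i$ meet the Hölder inequality with equality between neighborhoods of distinct vertices.

### 2.2 The Extension Result

Call $(x,x')$ a *$\rho$-critical pair* if $\|x-v_i\|\le\rho$ and $\|x'-v_j\|\le\rho$ for some $i\ne j$. The following lemma, proved in Appendix A, gives a function whose Hölder inequality has slack at all other pairs.

**Lemma 2.1.** *There is a constant $\mu_0>0$ such that every frame admits a tame convex $F$ with the following properties. Put $\mu=\mu_0\kappa$ and $R_i(\xi)=F(v_i+\xi)-q_i(\xi)$.*

1. *$R_i(0)=0$ and $\nabla R_i(0)=0$. For $\|\xi\|\le1/4$, we have $\nabla^2R_i(\xi)=O(\kappa)$ and $\nabla^2F(v_i+\xi)\succeq\frac p4I$.*
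2. *$\langle n_{ij},\nabla R_i(\xi)\rangle\le-\mu\|\xi\|$ for $\|\xi\|\le1/4$ and $j\ne i$.*
3. *Let $s=\|x-x'\|>0$ and $0<\rho\le1/4$. The slack $s^p-\|\nabla F(x)-\nabla F(x')\|$ is at least $\frac\kappa2s\log\frac1s$ if $s\le1/2$. It is at least $\mu\rho/4$ if $s>1/2$ and $(x,x')$ is not $\rho$-critical.*

**Proposition 2.2.** *There is a constant $\eta\in(0,1)$ with the following property. Take a frame, a radius $r\in[0,\eta]$, and differentiable functions $u_i:\mathbb R^d\to\mathbb R$ for which $|u_i(0)|$, $\|\nabla u_i(0)\|$ and the Lipschitz constant of $\nabla u_i$ are at most $\eta\kappa$. Suppose the functions $\varphi_i=q_i+u_i$ satisfy*
$$\|\nabla\varphi_i(\xi)-\nabla\varphi_j(\xi')\|\le\|n_{ij}+\xi-\xi'\|^p\qquad\forall i\ne j,\quad\|\xi\|,\|\xi'\|\le r.\tag{2.4}$$
*Then some tame $f\in\mathcal F_p$ has $f(v_i+\xi)=\varphi_i(\xi)$ and $\nabla f(v_i+\xi)=\nabla\varphi_i(\xi)$ for all $i$ and $\|\xi\|\le r/4$.*

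*Proof.* We choose small constants in the order $a,\epsilon,\rho,\rho_1,\rho_2,\eta$, with $2\eta\le\rho_2<\rho_1\le\rho\le1/8$. No $O(\cdot)$ below depends on them.

*Step 1: creating slack outside the $r$-balls.* Define
$$A^\pm=(\|\xi\|\pm4\langle v_i,\xi\rangle-r)_+,\qquad\omega_i(\xi)=A^++A^-,\qquad T_i(\xi)=\tfrac{a\kappa}2\big((A^-)^2-(A^+)^2\big).$$
Then $2(\|\xi\|-r)_+\le\omega_i\le8\|\xi\|$, and $\omega_i=0$ for $\|\xi\|\le r/4$. Since $4\langle v_i,n_{ij}\rangle=2$, differentiation gives
$$\langle n_{ij},\nabla T_i\rangle\le-a\kappa\omega_i,\qquad\|\nabla T_i\|\le4a\kappa\omega_i,\qquad\nabla^2T_i=O(a\kappa).$$
The last bound uses $A^\pm\le4\|\xi\|$. Choose $a\le\mu_0/8$ so small that $pI+\nabla^2T_i\succeq\frac p4I$. By Lemma 2.1(2), we also have $\langle n_{ij},\nabla R_i\rangle\le-a\kappa\omega_i$ for $\|\xi\|\le1/4$.

*Step 2: gluing.* Let $\zeta:[0,\infty)\to[0,1]$ be smooth, zero on $[0,\rho_2]$ and one on $[\rho_1,\infty)$, with $|t\zeta'(t)|+|t^2\zeta''(t)|\le\epsilon$. A smooth step in $\log t$ has these properties once $\rho_2/\rho_1$ is small. Put
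$$E_i=\zeta(\|\xi\|)R_i+(1-\zeta(\|\xi\|))T_i.$$
The function $R_i-T_i$ vanishes with its gradient at $0$ and has Hessian $O(\kappa)$. So derivatives of $\zeta$ contribute $O(\epsilon\kappa\|\xi\|)$ to $\nabla E_i$ and $O(\epsilon\kappa)$ to $\nabla^2E_i$. Wherever $\zeta\ne0$, we have $\|\xi\|\ge2r$ and hence $\omega_i\ge\|\xi\|$. For small $\epsilon$, it follows that on $\|\xi\|\le1/4$,
$$\langle n_{ij},\nabla E_i\rangle\le-\tfrac{a\kappa}2\omega_i,\qquad\nabla E_i=O(\kappa\omega_i),\qquad pI+\nabla^2E_i\succeq\tfrac p8I.\tag{2.5}$$

Let $\chi$ be a fixed smooth radial cutoff, equal to one for $\|\xi\|\le1/8$ and to zero for $\|\xi\|\ge1/5$. Define
$$f(v_i+\xi)=q_i(\xi)+E_i(\xi)+\chi(\xi)u_i(\xi)\qquad\text{for }\|\xi\|\le1/4,$$
and $f=F$ elsewhere. This function is tame and has the required values and gradients. For small $\eta$, it is convex by (2.5). It remains to check the Hölder inequality.

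*Step 3: critical pairs.* Let $\|\xi\|,\|\xi'\|\le\rho$ and $i\ne j$. Write
$$z=\nabla\varphi_i(\xi)-\nabla\varphi_j(\xi'),\qquad e=\nabla E_i(\xi)-\nabla E_j(\xi'),\qquad\omega=\omega_i(\xi)+\omega_j(\xi').$$
The gradient difference of $f$ is $z+e$, and $z=n_{ij}+\xi-\xi'+O(\kappa\rho)$. By (2.2), the function $\|z\|-\|n_{ij}+\xi-\xi'\|^p$ is $O(\kappa\rho)$-Lipschitz in $\xi$ and in $\xi'$. It is nonpositive on the $r$-balls by (2.4). Projecting onto those balls shows that it is at most $O(\kappa\rho\omega)$.

Since $z/\|z\|=n_{ij}+O(\rho)$ and $\omega=O(\rho)$, the bounds (2.1) and (2.5) give
$$\|z+e\|-\|n_{ij}+\xi-\xi'\|^p\le\kappa\omega\big(O(\rho)-a/2\big).$$
This is nonpositive for small $\rho$.

*Step 4: all other pairs.* The gradient of $f-F$ is $O(\kappa)$-Lipschitz and has norm $O(\kappa\rho_1)$. Between points at distance $s$, it therefore changes by $O(\kappa\min\{s,\rho_1\})$. For small $\rho_1$, this is below the slack in Lemma 2.1(3) in both cases. ∎

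Let $\mathcal F_p^0$ denote the functions $h\in\mathcal F_p$ with $h(0)=0$ and $\nabla h(0)=0$. The next corollary says that the Hölder bound can be attained with the gradient difference at an angle to the displacement. This is impossible at $p=1$.

**Corollary 2.3.** *Let $d\ge2$, $\|u\|=1$ and $\|x-u\|\le\eta\kappa/2$. Then some tame $h\in\mathcal F_p^0$ has $\nabla h(x)=\|x\|^pu$.*

*Proof.* Choose a frame with $v_1-v_2=x/\|x\|$. Apply Proposition 2.2 with $r=0$, $u_1(\xi)=\langle u-x/\|x\|,\xi\rangle$ and $u_2=0$. Translate $v_2$ to the origin and subtract the tangent plane there to obtain $\hat h$. Then take $h=\|x\|^{1+p}\hat h(\cdot/\|x\|)$. ∎

## 3 Limits of Hölder Smooth Interpolation

We state both lower bounds for interpolation and then prove them.

**Theorem 3.1.** *For all $p_0,\theta\in(0,1)$ there is $c>0$ with the following property. For every $p\in[p_0,1)$ and infinitely many $m$, there is a set $\mathcal H$ of $2m$ observations in $\mathbb R^m$ such that:*

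1. *every subset of at most $\theta|\mathcal H|$ observations is interpolable in $\mathcal F_p$;*
2. *every differentiable interpolant $f$ of $\mathcal H$, convex or not, has $[f]_p\ge1+c(1-p)$.*

Every necessary condition on $k$ observations holds on $\mathcal H$ once $m$ is large. So no family of $k$-point conditions is sufficient in all dimensions up to a factor below $1+c(1-p)$, where $c$ is independent of $k$. By (1.2), the best factor available from such conditions is $1+\Theta(1-p)$ as $p\to1$, for every $k\ge2$.

The second result applies to conditions of any form.

**Theorem 3.2.** *Fix a rational $p\in(0,1)$. Deciding whether rational observations $\mathcal H$, in a dimension given with the input, are interpolable in $\mathcal F_p$ is coNP-hard. For some $C=C(p)$, this remains true under the promise that either $\mathcal H$ is interpolable in $\mathcal F_p$, or every differentiable interpolant has $[f]_p\ge1+|\mathcal H|^{-C}$.*

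Both theorems also hold for the class of all functions with $[f]_p\le1$, since their negative cases do not use convexity.

### 3.1 Proof of Theorem 3.1

We place two observations near each vertex of a graph. Matching both will require slightly more than half of the slack available on the incident edges. A set of vertices with many outgoing edges can obtain this much, but the whole graph cannot. Constants here depend only on $p_0$ and $\theta$.

**The graph.** Choose an odd $D=2k-1\ge3$ with $(D-2\sqrt{D-1})(1-\theta)\ge1$. There are arbitrarily large simple $D$-regular graphs whose second largest adjacency eigenvalue satisfies $\lambda_2\le2\sqrt{D-1}$ [10]. In such a graph on $m$ vertices, at least $(D-\lambda_2)|T|(1-|T|/m)$ edges leave any vertex set $T$ [1]. Hence each $T$ with $|T|\le\theta m$ meets at least $(D|T|+|T|)/2=k|T|$ edges. By Hall's theorem, the vertices of such a set can each be assigned $k$ incident edges, with no edge assigned twice.

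**The observations.** Take a frame in $\mathbb R^m$ indexed by the vertices, and solve
$$\dot X_i=\sum_{j\sim i}(X_i-X_j),\qquad X_i(0)=v_i.$$
The right side is a linear map of norm at most $2D$ for the norm $\max_i\|X_i\|$. Therefore
$$X_i(t)=v_i+tw_i+O(t^2),\qquad w_i=\sum_{j\sim i}n_{ij},\qquad\langle v_i,w_i\rangle=D/2.$$
We choose a small constant $h>0$ and then a small constant $\sigma>0$. Put $\xi_i^\pm=X_i(\pm\sigma)-v_i$ and
$$u_i^\pm(\xi)=h\kappa\sigma\Big[\pm\big(k-\tfrac14\big)\sigma-\big(1+\tfrac1{4D}\big)\langle v_i,\xi\rangle\Big].$$
At the point $X_i(\pm\sigma)$, the set $\mathcal H$ prescribes the value and gradient of $q_i+u_i^\pm$ at $\xi_i^\pm$.

**Subsets are interpolable.** Fix at most $2\theta m$ observations. Let $T$ be the set of vertices with both observations present, so $|T|\le\theta m$, and assign edges to $T$ as above. For $i\notin T$, let $u_i=u_i^\pm$ with the sign of the observation present, or with either sign if there is none.

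For $i\in T$, let $a_i=-2\sum_jv_j$, summing over the edges $ij$ assigned to $i$. For any $j\ne i$, the product $\langle a_i,n_{ij}\rangle$ is one if $ij$ is assigned to $i$ and zero otherwise. In particular $\langle a_i,w_i\rangle=k$. Fix a smooth odd function $\psi$ with $0\le\psi'\le1$ and $\psi=k-\frac14$ on $[k-\frac18,\infty)$. Set
$$u_i(\xi)=h\kappa\sigma\Big[\sigma\psi\big(\langle a_i,\xi\rangle/\sigma\big)-\big(1+\tfrac1{4D}\big)\langle v_i,\xi\rangle\Big].$$
Since $\langle a_i,\xi_i^\pm\rangle/\sigma=\pm k+O(\sigma)$, this function equals $u_i^\pm$ near $\xi_i^\pm$.

For small $h$, the size conditions of Proposition 2.2 hold for all $\sigma\le1$. As no edge is assigned twice, every $i\ne j$ satisfies
$$\langle n_{ij},\nabla u_i(\xi)-\nabla u_j(\xi')\rangle\le h\kappa\sigma\big[1-\big(1+\tfrac1{4D}\big)\big]=-\frac{h\kappa\sigma}{4D}.$$
Take $r=8D\sigma$, and note that $\nabla u_i=O(\kappa\sigma)$. By (2.1) and (2.3), the left side of (2.4) minus its right side is at most $-h\kappa\sigma/(4D)+O(\kappa\sigma^2)$. This is negative for small $\sigma$. Since $\|\xi_i^\pm\|\le r/4$, Proposition 2.2 gives the interpolant.

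**The whole set is not.** Let $f$ interpolate $\mathcal H$ with $[f]_p<\infty$. Write $\Delta_{ij}=X_i-X_j$, and let sums over $ij$ range over edges. We have
$$\frac d{dt}\sum_if(X_i)=\sum_{ij}\langle\nabla f(X_i)-\nabla f(X_j),\Delta_{ij}\rangle.$$
Consequently,
$$\sum_i\big[f(X_i(\sigma))-f(X_i(-\sigma))\big]\le[f]_p\,I,\qquad I:=\int_{-\sigma}^\sigma\sum_{ij}\|\Delta_{ij}\|^{1+p}dt\le2mD\sigma.\tag{3.1}$$

We now evaluate the left side from the observations. Since $\nabla q_i(X_i-v_i)=pX_i+\kappa v_i$,
$$\frac d{dt}\sum_iq_i(X_i-v_i)=\sum_{ij}\big(p\|\Delta_{ij}\|^2+\kappa\langle n_{ij},\Delta_{ij}\rangle\big)\ge\sum_{ij}\|\Delta_{ij}\|^{1+p}-O(m\kappa\sigma^2).$$
Here we used $\langle n_{ij},\Delta_{ij}\rangle\ge\|\Delta_{ij}\|-O(\sigma^2)$, from (2.1), and the weighted AM–GM inequality $ps^2+\kappa s\ge s^{1+p}$. Also,
$$u_i^+(\xi_i^+)-u_i^-(\xi_i^-)=h\kappa\sigma^2\big[(2k-\tfrac12)-(D+\tfrac14)+O(\sigma)\big]=h\kappa\sigma^2\big[\tfrac14+O(\sigma)\big].$$
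For small $\sigma$, the left side of (3.1) is thus at least $I+mh\kappa\sigma^2/8$. Hence $[f]_p\ge1+\frac{h\sigma}{16D}\kappa$. ∎

### 3.2 Proof of Theorem 3.2

Let $A\in\{0,1\}^{k\times k}$, with $k\ge2$, be the adjacency matrix of a loopless directed graph. Its minimum feedback arc set has size
$$\operatorname{fas}(A)=\min_\prec\sum_{j\prec i}A_{ij},$$
where $\prec$ ranges over orderings of the vertices. Given an integer $1\le\ell\le k^2$, deciding whether $\operatorname{fas}(A)\le\ell-1$ is NP-complete [16]. From here on, $p$ is a fixed rational number in $(0,1)$. The notation $\tilde O(\cdot)$ hides a polynomial in $k$ that depends only on $p$.

The reduction bounds a difference of function values by integrating the Hölder inequality along a path of $k$ segments. Each ordering of the segments gives a bound, and the best ordering gives a minimum feedback arc set. The next lemma, proved in Appendix B, lets us show that this best bound is nearly attained.

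**Lemma 3.3.** *Suppose $\operatorname{fas}(A)\ge\ell$. Let $\delta=1/(64k^2)$ and $R\ge1$. There is a differentiable $V:\mathbb R^k\to\mathbb R$ with*
$$V(0)=0,\qquad V(\mathbf1)=\ell-\tfrac12,\qquad\nabla V(0)=\nabla V(\mathbf1)=0,$$
$$\partial_iV(y)\le(Ay)_i+k\delta\qquad\forall i,\ y\in[-R,R]^k.$$
*On this box, $\nabla V$ is Lipschitz with a constant polynomial in $k$ and $R$.*

We state the reduction in the form needed in Section 4.

**Proposition 3.4.** *From $(A,\ell)$ one can compute the following rational data in polynomial time: a frame $v_0,\dots,v_k$ in $\mathbb R^{2k+2}$; vectors $c_1,\dots,c_k$ of norm at most one; numbers $0<\sigma\le1/k$ and $0<\gamma<\lambda\le1$ with $1/\gamma=\tilde O(1)$; and $k+2$ observations $\mathcal H$. With $\xi_+=\sigma\sum_ic_i$, the functional*
$$\Lambda(f)=f(v_0+\xi_+)-f(v_0)-\sigma\sum_{i=1}^k\langle\nabla f(v_i),c_i\rangle$$
*equals $\lambda$ on every interpolant of $\mathcal H$. Moreover:*

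1. *if $\operatorname{fas}(A)\ge\ell$, then $\mathcal H$ has a tame interpolant in $\mathcal F_p$;*
2. *if $\operatorname{fas}(A)\le\ell-1$, then $\Lambda(f)\le(\lambda-\gamma)[f]_p$ for every differentiable $f$.*

In the second case every interpolant has $[f]_p\ge\lambda/(\lambda-\gamma)\ge1+\gamma$. So the proposition implies Theorem 3.2.

*Proof.* Let $1/\tau$ be a sufficiently large integer polynomial in $k$. No $\tilde O(\cdot)$ in this proof depends on $\tau$. Set
$$\sigma=\tau^2,\qquad\nu=2pk\delta\tau^3,\qquad\gamma=p\tau^5/4.$$

*The geometry.* Use the frame $v_i=(e_{2i+1}+e_{2i+2})/2$, with centroid $\bar v$. For $1\le i,j\le k$, let $M_{ij}=2-A_{ij}$ if $i\ne j$, and let $M_{ii}=0$. Define
$$a_i=v_0-v_i,\qquad b_i=2\tau\sum_jM_{ij}(\bar v-v_j).$$
Then $\langle b_i,a_j\rangle=\tau M_{ij}$, and in particular $b_i\perp a_i$. Let $c_i$ be a positive rational multiple of $a_i+b_i$ with $1-2\nu\le\|c_i\|\le1-\nu$. Thus
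$$c_i=a_i+b_i+\tilde O(\tau^2),\qquad\langle b_i,c_j\rangle=\tau M_{ij}+\tilde O(\tau^2).\tag{3.2}$$
The $b_i$ and $c_i$ lie in the span of the $a_j$. The Gram matrix of the $c_i$ is $\frac12(I+\mathbf1\mathbf1^T)+\tilde O(\tau)$, so they form a well-conditioned basis of that span. Define the rational matrix $Y$ by requiring $\sigma\sum_j(Y\xi)_jc_j$ to be the orthogonal projection of $\xi$ onto the span. Then $\|Y\|=\tilde O(1/\sigma)$ and $Y\xi_+=\mathbf1$.

*The observations.* These are $(v_0,0,v_0)$, the triples $(v_i,0,v_0-c_i)$ for $i\ge1$, and
$$\Big(v_0+\xi_+,\quad q_0(\xi_+)+p\tau^5\big(\ell-\tfrac12-k(k-1)\big),\quad\nabla q_0(\xi_+)-2p\tau^5(k-1)Y^T\mathbf1\Big).$$
They determine the value
$$\lambda=\sigma\sum_i\|c_i\|^2+\tfrac p2\|\xi_+\|^2+p\tau^5\big(\ell-\tfrac12-k(k-1)\big),$$
which lies in $(\gamma,1]$ for small $\tau$. Since $\|c_i\|^2\ge1-4\nu$ and $4k\sigma\nu=p\tau^5/8$,
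$$\lambda\ge k\sigma+\tfrac p2\|\xi_+\|^2+p\tau^5\big(\ell-\tfrac58-k(k-1)\big).\tag{3.3}$$

*Claim 2.* Take an optimal ordering $\prec$. The segments $\xi_i(t)=\sigma(\sum_{j\prec i}c_j+tc_i)$, for $t\in[0,1]$, form a path from $0$ to $\xi_+$. Hence
$$\Lambda(f)=\sigma\sum_i\int_0^1\langle\nabla f(v_0+\xi_i(t))-\nabla f(v_i),c_i\rangle dt\le[f]_p\,\sigma\sum_i\int_0^1\|a_i+\xi_i(t)\|^pdt.$$
By Taylor expansion and (3.2),
$$\|a_i+\xi_i(t)\|^p=1+p\langle c_i,\xi_i(t)\rangle-p\tau^3\sum_{j\prec i}M_{ij}+\tilde O(\tau^4).$$
After integrating and summing, the coefficient of $[f]_p$ is
$$k\sigma+\tfrac p2\|\xi_+\|^2+p\tau^5\big(\operatorname{fas}(A)-k(k-1)\big)+\tilde O(\tau^6).$$
By (3.3), this is at most $\lambda-\gamma$ when $\operatorname{fas}(A)\le\ell-1$.

*Claim 1.* Let $r=4k\sigma$. Choose $R=\tilde O(1)$ with $Y\xi\in[-R,R]^k$ whenever $\|\xi\|\le2r$. Take $V$ from Lemma 3.3, and put $U(y)=V(y)-2\sum_{i<j}y_iy_j$. Then $\partial_iU(y)\le-(My)_i+k\delta$ on the box.

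Define $u_0(\xi)$ as $p\tau^5U(Y\xi)$ times a smooth radial cutoff that equals one for $\|\xi\|\le r$ and zero for $\|\xi\|\ge2r$. Since $U$ vanishes with its gradient at $0$, the Hessian of $u_0$ is $\tilde O(\tau^5/\sigma^2)=\tilde O(\tau)$. For $i\ge1$, define
$$u_i(\xi)=\langle a_i-c_i,\xi\rangle-p\langle a_i,\xi\rangle\langle b_i,\xi\rangle.$$
These functions meet the size conditions of Proposition 2.2, and the models $\varphi_i=q_i+u_i$ reproduce $\mathcal H$. Also $\|\xi_+\|\le r/4$. It remains to check (2.4), so let $\|\xi\|,\|\xi'\|\le r=\tilde O(\tau^2)$.

For distinct $i,j\ge1$, the gradient difference is $(a_j-a_i)+(b_j-b_i)+\tilde O(\tau^2)$. Its norm is
$$1-\tau(M_{ij}+M_{ji})+\tilde O(\tau^2)\le1-2\tau+\tilde O(\tau^2).$$
The right side of (2.4) is $1+\tilde O(\tau^2)$, so the inequality holds.

For the pair $(0,i)$, the gradient difference is $c_i+z$, where
$$z=p(\xi-\xi')+\nabla u_0(\xi)+p\langle b_i,\xi'\rangle a_i+p\langle a_i,\xi'\rangle b_i=\tilde O(\tau^2).$$
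With $y=Y\xi$, the bound on $\partial_iU$ and (3.2) give
$$\langle c_i,\nabla u_0(\xi)\rangle=p\tau^3\partial_iU(y)\le-p\langle b_i,\xi\rangle+\nu/2+\tilde O(\tau^4).$$
The terms in $\langle b_i,\xi\rangle$ and $\langle b_i,\xi'\rangle$ now cancel, leaving
$$\langle c_i,z\rangle\le p\langle a_i,\xi-\xi'\rangle+\nu/2+\tilde O(\tau^4).$$
By (2.1) and $\|c_i\|\le1-\nu$,
$$\|c_i+z\|\le1+p\langle a_i,\xi-\xi'\rangle-\nu/2+\tilde O(\tau^4)\le\|a_i+\xi-\xi'\|^p.$$
The last step holds for small $\tau$ because $\nu$ is of order $\tau^3/k$. Proposition 2.2 now gives the interpolant. ∎

## 4 Limits of Hölder Smooth Performance Estimation

A fixed-step method with coefficients $W$ iterates
$$x_n=x_0-\sum_{i=0}^{n-1}W_{n,i}\nabla f(x_i),\qquad n=1,\dots,N.$$
Let $P_{\rm true}(W)$ be the supremum of $f(x_N)-f_\star$ over all dimensions, all $f\in\mathcal F_p$, and all $x_0$ within distance one of a minimizer. Let $P_{\rm interp}(W)$ be the relaxation from [15, Section 3.2]. It replaces the requirement $f\in\mathcal F_p$ by (1.1) at the iterates and the minimizer, and it is a convex program in the function values and Gram matrix.

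A rescaling turns the loss (1.2) in the Hölder constant into a bound on the loss in value.

**Proposition 4.1.** *For every $p\in(0,1)$ and every $W$,*
$$P_{\rm true}(W)\le P_{\rm interp}(W)\le4e\,P_{\rm true}(W).$$

*Proof.* The first inequality holds because (1.1) is necessary. For the second, interpolate a feasible point of the relaxation by a convex $f$ with $[f]_p\le K_p$. Put $s=K_p^{1/(1-p)}\ge1$. Then $s^{-2}f(s\,\cdot)$ lies in $\mathcal F_p$, and the iterates of the method on it from $x_0/s$ are $x_n/s$. The initial distance does not increase, and the objective gap is divided by $s^2\le4e$. ∎

The main result of this section is that an efficient computation cannot remove all of the loss, unless P = NP.

**Theorem 4.2.** *Fix a rational $p\in(0,1)$ and $\epsilon>0$. Given $N$ and a rational matrix $W$ encoded in binary, it is NP-hard to approximate $P_{\rm true}(W)$ within a factor $1+N^{-\epsilon}$.*

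Proposition 3.4 does not apply directly, because a fixed-step method cannot choose the geometry of its query points. Section 4.1 builds a computation whose output is large only if the adversary supplies the intended geometry. That computation calls many independent functions. Section 4.2 simulates all of them with one function queried at widely separated scales. We now regard $\tau$ as fixed and absorb it into $\tilde O(\cdot)$.

### 4.1 A Circuit of Gradient Evaluations

Let $d=2k+2$. Replace $f(v_0+\xi_+)-f(v_0)$ in $\Lambda$ by a Riemann sum of $\lceil(4/\gamma)^{1/p}\rceil$ directional derivatives. This gives
$$\Lambda'(f)=\sum_i\langle\nabla f(y_i),w_i\rangle,\qquad\sum_iw_i=0,\qquad|\Lambda'(f)-\Lambda(f)|\le\tfrac\gamma4[f]_p,$$
with polynomially many bounded rational vectors $y_i,w_i\in\mathbb R^d$. Adding an affine function to $f$ does not change $\Lambda'(f)$. Put $\lambda'=\lambda-\gamma/4$. By Proposition 3.4:

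- if $\operatorname{fas}(A)\ge\ell$, then $\Lambda'(f)\ge\lambda'$ for some tame $f\in\mathcal F_p^0$;
- otherwise, $\Lambda'(f)\le(\lambda'-\gamma/2)[f]_p$ for every differentiable $f$.

Fix rational points $(c,s)$ and $(\hat c,\hat s)$ on the unit circle with $c,\hat c>0$ and $0<s<\hat s\le\eta\kappa/8$. Define a set of unit vectors in $\mathbb R^d$ by
$$\Omega=\{\pm e_i\}\cup\{\pm\tfrac35e_i\pm\tfrac45e_j:i\ne j\}.$$
By symmetry, $\omega$ averages to $0$ over $\Omega$ and $\omega\omega^T$ averages to $I/d$. Define probability weights by $\pi_\omega=(s/\hat s)^2/|\Omega|$ for $\omega\in\Omega$ and $\pi_0=1-(s/\hat s)^2$. Let $1/\varepsilon$ be a sufficiently large integer polynomial in $k$. No $\tilde O(\cdot)$ in this subsection depends on $\varepsilon$.

The circuit takes a vector $z$ with $\|z\|\le1$ and functions $h_j^\pm,h_*,h_\omega\in\mathcal F_p^0$, all on one Euclidean space. It has three layers.

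1. Compute $b_j^\pm=\nabla h_j^\pm(z)$ for $j=1,\dots,d$. Let $u=\frac1{2cd}\sum_j(b_j^++b_j^-)$, and let $Z$ have columns $(b_j^+-b_j^-)/(2s)$.
2. Compute $\tilde Z=Z+\varepsilon\sum_i\nabla h_*(Zy_i)w_i^T$.
3. Let $r_0=u$, and let $r_\omega=\hat cu+\hat s\tilde Z\omega$ for $\omega\in\Omega$. Return $\mathrm{out}=\sum_{\omega\in\Omega\cup\{0\}}\pi_\omega\nabla h_\omega(r_\omega)$.

Put $t=ps^2\varepsilon/d$, and define the thresholds
$$\varrho_+=1+t(\lambda'-\gamma/6),\qquad\varrho_-=1+t(\lambda'-\gamma/3).$$
They satisfy $1<\varrho_-<\varrho_+<2$, and their difference is inverse polynomial in $k$.

**Lemma 4.3.** *If $\operatorname{fas}(A)\le\ell-1$, then every input gives $\|\mathrm{out}\|\le\varrho_-$. If $\operatorname{fas}(A)\ge\ell$, then some unit vector $z$ and tame functions on $\mathbb R^{d+1}$ give $\langle z,\mathrm{out}\rangle\ge\varrho_+$.*

*Proof.* All vectors in the circuit have norm $\tilde O(1)$. Since $\|b_j^\pm\|\le1$, the parallelogram law and Jensen's inequality give
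$$Q:=c^2\|u\|^2+\tfrac{s^2}d\|Z\|_F^2\le1.$$
Averaging over $\Omega$ and expanding $\tilde Z$ gives
$$\sum_\omega\pi_\omega\|r_\omega\|^2=c^2\|u\|^2+\tfrac{s^2}d\|\tilde Z\|_F^2=Q+\tfrac{2t}p\Lambda'(h_*\circ Z)+\tilde O(\varepsilon^2).\tag{4.1}$$

Suppose $\operatorname{fas}(A)\le\ell-1$. We may assume $\|\mathrm{out}\|\ge1$. Let $\Delta=\max_\omega|\|r_\omega\|^2-1|$, including $\omega=0$. On an interval $(0,\tilde O(1)]$, the function $x^{p/2}$ is strongly concave with an inverse polynomial modulus. All weights $\pi_\omega$ are at least inverse polynomial too. Hence, for some $L=\tilde O(1)$,
$$1\le\|\mathrm{out}\|\le\sum_\omega\pi_\omega\|r_\omega\|^p\le1+t\Lambda'(h_*\circ Z)+\tilde O(\varepsilon^2)-\Delta^2/L.\tag{4.2}$$
It follows that $\Delta=\tilde O(\sqrt\varepsilon)$. For $\omega\in\Omega$, the identity
$$\|r_\omega\|^2+\|r_{-\omega}\|^2=2\hat c^2\|r_0\|^2+2\hat s^2\|\tilde Z\omega\|^2$$
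then gives $\|Z\omega\|^2=1+\tilde O(\sqrt\varepsilon)$. The vectors $e_i$ determine the diagonal of $Z^TZ$, and the other vectors of $\Omega$ determine its remaining entries. So $Z^TZ=I+\tilde O(\sqrt\varepsilon)$, and
$$[h_*\circ Z]_p\le\|Z\|^{1+p}\le1+\tilde O(\sqrt\varepsilon).$$
Now (4.2) yields $\|\mathrm{out}\|\le1+t(\lambda'-\gamma/2)+\tilde O(\varepsilon^{3/2})\le\varrho_-$.

Suppose instead that $\operatorname{fas}(A)\ge\ell$. Adjoin a coordinate $e_0$ to $\mathbb R^d$ and take $z=e_0$. By Corollary 2.3, we can choose tame $h_j^\pm$ with $b_j^\pm=ce_0\pm se_j$. Then $u=e_0$, the matrix $Z$ is the inclusion of $\mathbb R^d$, and $Q=1$. Choose a tame $h_*$, independent of the new coordinate, with $\Lambda'(h_*\circ Z)\ge\lambda'$.

Each $r_\omega$ lies within $2\hat s+\tilde O(\varepsilon)$ of $e_0$, so Corollary 2.3 gives tame $h_\omega$ with $\nabla h_\omega(r_\omega)=\|r_\omega\|^pe_0$. Since $\|r_\omega\|^2=1+\tilde O(\varepsilon)$, Taylor expansion and (4.1) give
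$$\langle e_0,\mathrm{out}\rangle\ge1+t\lambda'-\tilde O(\varepsilon^2)\ge\varrho_+.\qquad∎$$

### 4.2 Proof of Theorem 4.2

**The method.** Rename the functions in the circuit $H_1,\dots,H_J$. Absorb $\varepsilon$ into $\tilde O(\cdot)$. Let $B$ be a polynomially large integer, chosen below, such that $B^p$ is an integer.

The method runs the circuit with $z=\nabla f(x_0)$. Whenever the circuit asks for $\nabla H_j(y)$, the method queries $x_0+B^jy$ and uses the answer
$$B^{-jp}\big(\nabla f(x_0+B^jy)-\nabla f(x_0)\big).\tag{4.3}$$
Its last iterate is $x_N=x_0+S\cdot\mathrm{out}$, where $S=B^{J+1}$. Every iterate is $x_0$ plus a fixed rational combination of earlier gradients. So this defines a matrix $W$ of polynomial bit length, computable in polynomial time. Write
$$\bar P=(1+p)S^{-1-p}P_{\rm true}(W).$$

**The case $\operatorname{fas}(A)\le\ell-1$.** Let $f\in\mathcal F_p$ and $\|x_0-x_\star\|\le1$, so that $\|z\|\le1$. As a function of $y$, (4.3) is the gradient of a member of $\mathcal F_p^0$. Lemma 4.3 therefore gives $\|\mathrm{out}\|\le\varrho_-$. Since $f(x_N)-f_\star\le\|x_N-x_\star\|^{1+p}/(1+p)$,
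$$\bar P\le(\varrho_-+1/S)^{1+p}.\tag{4.4}$$

**The case $\operatorname{fas}(A)\ge\ell$.** Take $z=e_0$ and the tame functions $H_1,\dots,H_J$ from the proof of Lemma 4.3. Add a tame $H_0\in\mathcal F_p^0$ with $\nabla H_0(e_0)=e_0$, and the function
$$H_{J+1}(x)=\int_0^{\langle e_0,x\rangle_+}\min\{a^p,Ka,2\}\,da,\qquad K=\frac{16}{\varrho_+-\varrho_-}.$$
The integrand is concave, nondecreasing, zero at $0$, and at most $a^p$. Hence $H_{J+1}\in\mathcal F_p^0$, and its gradient is bounded and $K$-Lipschitz, with $K=\tilde O(1)$. On $[0,2]$ the integrand differs from $a^p$ only for $a\le1/K$. Thus
$$H_{J+1}(x)\ge\frac{a^{1+p}}{1+p}-\frac1K\qquad\text{whenever }0\le a\le2\text{ and }\langle e_0,x\rangle\ge a.\tag{4.5}$$

Combine these functions in a lacunary sum, as in the classical Weierstrass construction:
$$\hat f(x)=\sum_{j=0}^{J+1}B^{j(1+p)}H_j(x/B^j).$$
Every term is convex, nonnegative and zero at the origin. Put $\iota=B^{-\min\{p,1-p\}/2}$. Between two points at distance $a$, the gradient of term $j$ changes by at most
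$$a^p\min\Big\{1,\ \tilde O\big((a/B^j)^{1-p}\big),\ \tilde O\big((B^j/a)^p\big)\Big\}.$$
At most one index has $a/B^j\in(B^{-1/2},B^{1/2})$. Therefore $[\hat f]_p\le1+\tilde O(\iota)$. Let $f=\hat f/\max\{1,[\hat f]_p\}$, which lies in $\mathcal F_p$, and start the method at $x_0=e_0$.

We have $\nabla f(x_0)=e_0+\tilde O(\iota)$. For $\|y\|=\tilde O(1)$, the answer (4.3) equals $\nabla H_j(y)+\tilde O(\iota)$. Indeed, terms of smaller index contribute $\tilde O(B^{-p})$ because their gradients are bounded. Terms of larger index contribute $\tilde O(B^{p-1})$ because their gradients are Lipschitz. The shift by $x_0$ changes term $j$ by $\tilde O(1/B)$.

The circuit has three layers, each with Lipschitz constant $\tilde O(1)$. So the method computes the output from Lemma 4.3 up to $\tilde O(\iota)$, and $\langle e_0,x_N/S\rangle\ge\varrho_+-\tilde O(\iota)$. Keeping only the last term of $\hat f$ and using (4.5) gives
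$$\bar P\ge\varrho_+^{1+p}-2/K-\tilde O(\iota).\tag{4.6}$$

**The gap.** We have $\varrho_+^{1+p}-\varrho_-^{1+p}\ge\varrho_+-\varrho_-=16/K$. For a sufficiently large polynomial $B$, the bounds (4.4) and (4.6) therefore differ by a factor of at least $1+1/K$. Finally, insert polynomially many repeated queries at $x_0$, so that $(1+N^{-\epsilon})^2<1+1/(2K)$. This does not change $P_{\rm true}(W)$. An approximation within a factor $1+N^{-\epsilon}$ now decides whether $\operatorname{fas}(A)\le\ell-1$. ∎

## A Deferred Proof for the Extension Result

*Proof of Lemma 2.1.* We add a small bump at each vertex to a combination of two smoothed support functions.

*The bumps.* Fix $i$, and write
$$l=\langle v_i,\xi\rangle,\qquad G=(\|\xi\|^2+256l^2)^{1/2},\qquad t=\min\{4G,1\},\qquad b_i(\xi)=l(1-t)^2.$$
Then $t\ge\min\{4\|\xi\|,1\}$, so $b_i$ is supported in $\|\xi\|\le1/4$. Its gradient is bounded and Lipschitz with absolute constants, since $\nabla^2G=O(1/G)$ and $|l|\le G$. We have $\nabla b_i(0)=v_i$. For $\xi\ne0$, we have $\nabla b_i=\lambda v_i+e$, where
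$$\lambda=(1-t)^2-2t(1-t)\frac{256l^2}{G^2},\qquad e=-2t(1-t)\frac{l\,\xi}{G^2}.$$
Since $G^2\ge32|l|\|\xi\|$, we get $\|e\|\le t/16$. Also $-\frac13\le(1-t)(1-3t)\le\lambda\le1-t$, so $\lambda^2\le1-t/2$.

Let $j\ne i$, and let $t'$ be the parameter of $b_j$ at $\xi'$. Orthogonality of the frame gives
$$\|\nabla b_i(\xi)-\nabla b_j(\xi')\|\le\sqrt{1-\tfrac{t+t'}4}+\tfrac{t+t'}{16}\le1-\tfrac{t+t'}{16}.\tag{A.1}$$
For $\|\xi\|\le1/4$, we also have
$$\langle n_{ij},\nabla b_i(\xi)-v_i\rangle\le-\tfrac t2+\tfrac t{16}\le-\|\xi\|.\tag{A.2}$$

*The function.* For a compact convex set $C$, the function $F_C(x)=\max_{g\in C}\{\langle g,x\rangle-\frac12\|g\|^2\}$ is convex, and its gradient is the projection $\Pi_C$. Let $S$ be the convex hull of the frame and let $\mathbb B$ be the unit ball. Put $\alpha=2^p-1$, so that $p/2\le\alpha\le p$ and $1-\alpha\le2\kappa$. With $\mu=\mu_0\kappa$ and $\mu_0\le1/2$ small, define
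$$F=(1-\mu)\big((1-\alpha)F_S+\alpha F_{\mathbb B}-\tfrac14\big)+\mu\sum_ib_i(\cdot-v_i).$$

*Claim 1.* The balls of radius $1/4$ about the $v_i$ are disjoint and lie inside $\mathbb B$. On them,
$$\big((1-\mu)\alpha-O(\mu)\big)I\preceq\nabla^2F\preceq(1+O(\mu))I.$$
Elsewhere $0\preceq\nabla^2F\preceq I$. For small $\mu_0$, it follows that $F$ is tame and convex and has the stated Hessian bounds. Direct evaluation gives $F(v_i)=0$ and $\nabla F(v_i)=v_i$.

*Claim 2.* Let $z=\langle n_{ij},\xi\rangle$ and $\pi=\Pi_S(v_i+\xi)-v_i$. The vertex $v_i$ maximizes $\langle n_{ij},\cdot\rangle$ on $S$, so $\langle n_{ij},\pi\rangle\le0$. Since $\|\pi\|\le1/4$, the point $v_i+\pi\in S$ puts positive weight on $v_i$. Hence $-n_{ij}$ is a feasible direction there, and optimality of the projection gives $\langle n_{ij},\pi\rangle\le z$. By (A.2),
$$\langle n_{ij},\nabla R_i(\xi)\rangle\le(1-\mu)\big((1-\alpha)\min\{z,0\}+\alpha z\big)-pz-\mu\|\xi\|\le-\mu\|\xi\|.$$
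The last step uses $\alpha\le p$ when $z\ge0$, and $1-\mu\ge p$ when $z<0$.

*Claim 3.* We use $s^p\ge s+\kappa s\log\frac1s$. For $s\le1/2$, the claim follows for small $\mu_0$ because $\nabla F$ is $(1+O(\mu))$-Lipschitz.

For $s>1/2$, the two points do not lie in the same ball of radius $1/4$. Choose $i\ne j$ such that $x$ lies in none of the balls except possibly the $i$th, and $x'$ in none except possibly the $j$th. Apply (A.1) with $\xi=x-v_i$ and $\xi'=x'-v_j$. Since $S$ has diameter one and $\mathbb B$ has diameter two,
$$\|\nabla F(x)-\nabla F(x')\|\le(1-\mu)\big((1-\alpha)\min\{s,1\}+\alpha\min\{s,2\}\big)+\mu-\mu\tfrac{t+t'}{16}.$$
For $s\le1$, the first two terms sum to $s+\mu(1-s)\le s+\kappa s\log\frac1s\le s^p$. For $s\ge1$, they sum to at most $1+\alpha(\min\{s,2\}-1)$, which is at most $s^p$ by concavity. If the pair is not $\rho$-critical, then $t+t'\ge4\rho$. This leaves slack at least $\mu\rho/4$. ∎

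## B Deferred Proof for the Hardness Reduction

*Proof of Lemma 3.3.* For a vertex set $T$, let $\phi(T)$ be the smaller of $\ell$ and the minimum feedback arc set size of the subgraph induced by $T$. Then $\phi(\emptyset)=0$, and $\phi$ equals $\ell$ on the full vertex set. Placing a vertex $i\notin T$ last in the ordering shows that
$$\phi(T\cup\{i\})-\phi(T)\le\sum_{j\in T}A_{ij}.$$

Let $\Phi$ be the multilinear extension [12] of $\phi$. That is, for $x\in[0,1]^k$, let $\Phi(x)$ be the expectation of $\phi(T)$ when $T$ contains each $j$ independently with probability $x_j$. Taking expectations above gives $\partial_i\Phi(x)\le(Ax)_i$. The first and second partial derivatives of $\Phi$ are $O(k^2)$ on the cube.

Choose a smooth $\vartheta:\mathbb R\to[0,1]$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$, with $0\le\vartheta'\le1+\delta$ and $\vartheta''=O(1/\delta)$. Then $\vartheta(t)\le(1+\delta)t_+$. Define
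$$V(y)=\frac{\ell-1/2}{\ell}\,\Phi\big(\vartheta(y_1),\dots,\vartheta(y_k)\big)+\frac1{4\delta}\Big(\sum_j(y_j)_-^2\Big)\Big(kR-\sum_jy_j\Big).$$
The values and gradients at $0$ and $\mathbf1$ are as claimed, since $\vartheta'(0)=\vartheta'(1)=0$. The Lipschitz bound follows from the derivative bounds above.

Since $(1+\delta)^2(1-\frac1{2\ell})\le1$, the $i$th partial derivative of the first term is at most $\sum_jA_{ij}(y_j)_+$. On the box, $kR-\sum_jy_j\ge0$ and $(y_i)_-^2$ is nonincreasing in $y_i$. So the $i$th partial derivative of the second term is at most
$$-\frac1{4\delta}\sum_j(y_j)_-^2\le k\delta-\sum_j(y_j)_-\le k\delta-\sum_jA_{ij}(y_j)_-.$$
Adding the two bounds gives $\partial_iV(y)\le(Ay)_i+k\delta$. ∎
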